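# COMPUTING SMALL THRESHOLD COVERS FOR DISCRETE ROBUST DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few shared thresholds can establish that the conditional value-at-risk (CVaR) of exponentially many data subsets lies below a given level. The smallest sufficient number is the cover size $P$. We ask how close to $P$ an efficient algorithm can come, and determine the answer for every value of $P$. For deletion budgets and disjoint quotas, a deterministic polynomial-time algorithm finds a cover with at most $2P-1$ thresholds. If the descent margin is at least an inverse-polynomial fraction of the loss range, it needs at most $\lfloor 3P/2\rfloor$. For each $P\ge2$, improving either guarantee by one threshold is NP-hard, although the robust risk itself is computable in polynomial time. The same algorithm finds a minimum cover at all comparison levels outside a set of small measure. It extends to any family of subsets with an exact risk solver. Conversely, checking descent under the promise that two thresholds suffice is as hard as exact risk evaluation.

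## 1 INTRODUCTION

Discrete robust learning scores a model by its largest tail risk over a family of retained collections of data groups. The variational form of CVaR (Rockafellar & Uryasev, 2000) turns any threshold into an upper bound for every collection. Anonymous (2026) uses this fact to check training updates. Each collection has an interval of thresholds that bound it below the current risk, and a set meeting all these intervals is a cover. The minimum size $P$ of a cover controls that paper's query bound. A greedy scan computes $P$ from a list of the intervals, but the list can be exponentially long. We ask: how small a cover can be computed from the losses in polynomial time?

The BRANCHCHECK procedure of Anonymous (2026, Theorem 3) finds at most $2P[1+\log(K/P)]$ thresholds in expectation for $K$ candidate collections. Its tree search has no polynomial time bound, and checking even a supplied pair of thresholds is coNP-complete (Theorem 15 there). These results leave open whether a cover of size bounded in terms of $P$ can be found efficiently. They also leave open whether computing $P$ is hard, because the hard verification instances have $P=1$.

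A cover is an instance of finite adaptability with scalar recourse. General finite adaptability is NP-hard with two policies (Bertsimas & Caramanis, 2010). It has tractable cases when the uncertainty set has few vertices (Kedad-Sidhoum et al., 2023), and Kurtz (2024) relates the minimum number of policies for listed scenarios to set cover. Our closest methodological precedent is Diakonikolas & Yannakakis (2009), who prove a tight factor of two for smallest biobjective approximate Pareto sets; see also Herzel et al. (2021). We borrow their ideas of treating one objective exactly and the other approximately, and of replicating a numerical hardness gadget. Their algorithm assumes a suitable constrained approximation routine. Here a routine must be constructed for interval endpoints, which depend nonlinearly on the collection.

The key observation is that the rise of a CVaR objective on either side of its minimum is a sum of nonnegative terms. Rounding these terms sorts the collections into polynomially many classes of nearly equal shape. Exact optimization within each class then handles the comparison with the current risk, however close that comparison is.

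This paper establishes three results.

- One algorithm returns at most $2P-1$ thresholds on every decreasing instance, at most $\lfloor3P/2\rfloor$ under an inverse-polynomial margin, and exactly $P$ at most comparison levels (Theorem 1).
- Both worst-case guarantees are optimal for every $P\ge2$ unless $\mathsf P=\mathsf{NP}$, already for a deletion budget (Theorem 2).
- For every family, checking descent with cover size at most two is polynomially equivalent to exact risk evaluation (Proposition 4).

## 2 THE SIZE OF A COMPUTABLE COVER

### 2.1 Branches, intervals, and the exact solver

There are $G$ disjoint groups of $s$ observations, with rational losses $\ell_i$ evaluated at the proposed parameters. A nonempty family $\mathcal B$ specifies the permitted collections, called branches. Each branch has $k$ groups and $m=ks$ observations. We write $g\in B$ for its groups and $i\in B$ for its observations. The *cardinality family*, which represents a deletion budget, contains every set of $k$ groups.

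For a rational tail mass $\beta\in(0,1)$, put $\alpha=\beta m$ and

$$F_B(t)=t+\frac1\alpha\sum_{i\in B}[\ell_i-t]_+,\qquad V_{\mathrm D}=\max_{B\in\mathcal B}\min_tF_B(t).\tag{1}$$

The rational comparison level $c$ is the current risk minus the endpoint regularizer and any required decrease. Descent means $V_{\mathrm D}<c$, and its margin is $\mu=c-V_{\mathrm D}$. A *cover* is a finite set meeting every open interval

$$I_B(c)=\{t:F_B(t)<c\}.$$

Let $P(c)$ be its minimum size, with $P(c)=\infty$ if descent fails. We omit $c$ when it is fixed. Every $F_B$ is minimized at one of its losses, so $P\le Gs$ under descent.

A common increasing affine change of the losses, thresholds, and level preserves covers. We therefore normalize input losses to $[0,1]$, so that $\mu$ is measured relative to their range. Numbers are encoded in binary.

An *exact solver* for $\mathcal B$ receives any group size, losses, and tail mass, and returns a branch attaining $V_{\mathrm D}$. Dynamic programming provides one with polynomial bit complexity for cardinality and disjoint-quota families (Anonymous, 2026, Theorem 20 and Section B.8). For one group per row and column of an $n\times n$ grid, it takes $2^n$ times a polynomial (Section B.9 there).

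### 2.2 Matching upper and lower bounds

The first theorem has an accuracy parameter $\epsilon$. It affects the size of the output, but the output is always an exact cover at level $c$.

**Theorem 1 (Computing a small cover).** *Let $\epsilon\in(0,1/2]$ be rational. Given an exact solver for $\mathcal B$, Algorithm 1 runs in time polynomial in the input length and $1/\epsilon$, apart from the time spent inside solver calls. If descent fails, it returns a branch with risk at least $c$. Otherwise it returns a cover $T$ satisfying:*

1. *$|T|\le2P(c)-1$;*
2. *$|T|\le\lfloor3P(c)/2\rfloor$ if $\mu\ge3\epsilon$;*
3. *$|T|\le P(c-\epsilon)$.*

*For cardinality and disjoint-quota families, the total time is polynomial in the input length and $1/\epsilon$.*

The function $P(\cdot)$ is nonincreasing and has at most $Gs$ jumps. By part 3, the output is therefore a minimum cover for every $c>V_{\mathrm D}$ outside a set of measure at most $\epsilon Gs$. Taking $\epsilon=1/(3m)$ makes part 2 apply whenever $\mu\ge1/m$. The next theorem shows that neither of the first two bounds can be lowered.

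**Theorem 2 (No threshold can be saved).** *Fix $p\ge2$. Consider cardinality families with $\beta=1/2$ and $V_{\mathrm D}<c$.*

1. *It is NP-hard to distinguish $P=p$ from $P\ge2p-1$.*
2. *On instances with $\mu\ge1/m$, it is NP-hard to distinguish $P=p$ from $P\ge\lfloor3p/2\rfloor$.*

Suppose an algorithm always returned a cover and used at most $2p-2$ thresholds whenever $P=p$. The size of its output would decide the first problem. A guarantee of $\lfloor3p/2\rfloor-1$ under the margin condition would decide the second.

## 3 FINDING A COVER WITHOUT LISTING ITS INTERVALS

### 3.1 Testing the space between two thresholds

Assume descent. Call an open interval *free* if no $I_B$ is a subset of it. A finite set is a cover exactly when every component of its complement is free. The hardness of verification prevents an efficient exact test for freeness, so we allow some room at one end. A bounded interval $(a,b)$ is *extendable* if at least one of

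$$(a-\delta,\,b),\qquad(a,\,b+\delta),\qquad\text{where }\delta=\epsilon(b-a),$$

is free.

**Lemma 3 (A test with room at either end).** *Assume descent and access to an exact solver. For rational $a<b$, a deterministic procedure $\mathsf{Test}(a,b)$ accepts every extendable interval and accepts only free intervals. Its running time, apart from time inside the solver, is polynomial in the input length and $1/\epsilon$.*

**Why rounding does not affect soundness.** Within a class of branches with nearly equal shape, we maximize $F_B(a)$ and $F_B(b)$ exactly. Suppose some member has value at least $c$ at both ends. If one side of the shape is consistently lower, the maximizer on that side also reaches $c$ at both ends. Otherwise the two sides are nearly balanced. Convexity then makes each maximizer reach $c$ within distance $\delta$ of the opposite end. Section A.2 gives the proof.

### 3.2 A scan from left to right

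The scan uses a grid of spacing $u=1/(2D)$. The integer $D$, defined in Section A.3, has polynomial bit length and clears the denominators of all interval endpoints.

---

**Algorithm 1** Computing a threshold cover

**Require:** Losses in $[0,1]$, tail mass $\beta$, level $c$, accuracy $\epsilon$, exact solver

1. Call the solver. If its branch has risk at least $c$, return that branch.
2. If $c>1$, return $\{1\}$.
3. Set $M=\lceil1/(1-\beta)\rceil$, $a=-M$, and $T=\varnothing$.
4. While $\mathsf{Test}(a,M)$ rejects:
   - Bisect the grid between $a+u$ and $M$ to find $b$ such that $\mathsf{Test}(a,b)$ accepts and $\mathsf{Test}(a,b+u)$ rejects.
   - Add $b$ to $T$ and set $a=b$.
5. Return $T$.

---

Bisection maintains an accepted lower point and a rejected upper point. It does not require the test to be monotone.

**Why a margin changes the ratio.** One step may stop just short of the next threshold of an optimal cover. A second step reaches that threshold, which gives the factor two. Under a margin, no branch interval is very short, so the second step passes the threshold by a definite distance. This creates room on the left, and the third step reaches the following optimal threshold. Three steps thus suffice for every two optimal ones.

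## 4 WHAT PREVENTS SMALLER COVERS AND CHEAPER CHECKS

### 4.1 Hiding intervals between forced thresholds

The proof of Theorem 2 places an anchor interval around each of $1,\ldots,p$. Between consecutive anchors it places a family of intervals whose positions depend on a subset sum. A sum above the target makes the interval contain one neighboring integer, and a sum below it makes the interval contain the other. An exact sum produces an interval containing neither. This use of complementary scores follows Anonymous (2026, Theorem 15), who credits Kasperski & Zieliński (2017). Our construction realizes all $p-1$ gaps and their anchors within one cardinality family.

Very short anchors make every hidden interval cost an additional threshold. A margin forces the anchors to be longer. Extending them alternately to the left and right preserves every second gap, which gives $p+\lfloor p/2\rfloor$ disjoint intervals (Section A.4).

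These endpoints can arise from a gradient step, by the interpolation used in Anonymous (2026, Section A.9). For losses $c(1-\theta)^2+\theta^2\ell_i$, the relaxed risk $\min_t\max_BF_B$ has value $c$ and derivative $-2c$ at $\theta=0$. A step of size $1/(2c)$ reaches the constructed instance.

### 4.2 Two thresholds already require an exact solver

Algorithm 1 calls the exact solver even when $P$ is small. In the worst case, any complete descent checker must be equally powerful.

**Proposition 4 (Checking with cover size two).** *Suppose a procedure for $\mathcal B$ decides whether $V_{\mathrm D}<c$, for arbitrary group sizes, on all instances with $P(c)\in\{1,2,\infty\}$. Then polynomially many calls to it implement an exact solver for $\mathcal B$.*

One solver call gives the reverse reduction. For the grid family, a polynomial-time checker under this promise would therefore solve top-weight bipartite perfect matching, through the embedding in Anonymous (2026, Proposition 22).

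## 5 DISCUSSION

Unless $\mathsf P=\mathsf{NP}$, the best polynomial-time guarantee for a threshold cover is $2P-1$ in general and $\lfloor3P/2\rfloor$ under an inverse-polynomial margin. Minimizing the cover is thus harder than deciding the descent that it certifies.

These are complexity results in exact arithmetic. The algorithm has a high polynomial degree and calls the solver on auxiliary instances with larger groups, so it is not a faster training check. The hardness construction also uses groups of polynomial size. We do not determine the best guarantee for cardinality families with a fixed group size.

## A FULL PROOFS

We first show how to prescribe branch objectives. That construction lets the solver enforce integer equalities, and it also supplies the hard instances. For a vector $w$ indexed by groups, write $w(B)=\sum_{g\in B}w_g$.

### A.1 Prescribing objectives and enforcing equalities

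**Lemma 5 (Realization on a window).** *Let $a<b$ be rational. For each group let*

$$\psi_g(t)=w_g+r_gt+\sum_{z\in U_g}[z-t]_+,$$

*where $w_g$ is rational, $r_g$ is an integer, and $U_g$ is a finite multiset of rationals in $[a,b]$. Put*

$$\sigma=1+\max_g(|r_g|+|U_g|),\qquad C=\max_g|w_g|+2\sigma|b|.$$

*There are groups of $2\sigma$ losses in $[a,2C]$ such that, at tail mass $1/2$, the convex function $\Psi_B=k\sigma F_B-kC$ equals $\sum_{g\in B}\psi_g$ on $[a,b]$.*

*Proof.* Give group $g$ the losses in $U_g$, together with $\sigma-r_g$ copies of $(w_g+C)/(\sigma-r_g)$ and $\sigma+r_g-|U_g|$ copies of $a$. Both multiplicities are positive. Since $1\le\sigma-r_g<2\sigma$, the first repeated value lies in $[|b|,2C]$. For $t\in[a,b]$,

$$\sigma t+\sum_{i\in g}[\ell_i-t]_+=\psi_g(t)+C.$$

Sum over $g\in B$ and use $\alpha=k\sigma$. □

**Lemma 6 (Optimization with small equalities).** *Consider rational group weights $w$ and at most five equalities $r^j(B)=\tau^j$, with coefficients in $\{0,\ldots,H\}$ and targets in $\{0,\ldots,kH\}$. One solver call finds a maximum-weight branch satisfying the equalities, or shows that none exists. The call has size polynomial in the input length and $H$.*

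*Proof.* Use the equalities as digits in base $kH+1$ to combine them into one equality $r(B)=\tau$. Its coefficients are polynomially bounded. Put $W=\sum_g|w_g|$ and $E=2W+1$. Apply Lemma 5 on $[-E,E]$ to $\psi_g(t)=w_g+(kr_g-\tau)t$. On this window,

$$\Psi_B(t)=w(B)+k\,(r(B)-\tau)\,t.\tag{2}$$

If $r(B)=\tau$, then $\Psi_B$ is constant on the window. By convexity its global minimum is $w(B)\ge-W$. Otherwise its value at one end is at most $W-E<-W$. The solver therefore returns a maximum-weight feasible branch whenever one exists, and feasibility can be checked directly. □

### A.2 Proof of the interval test

**The rises on either side of a minimum.** Fix a loss value $t\in(a,b)$. Let $n_>$ and $n_\ge$ count the losses of a branch that exceed $t$ and that are at least $t$. The one-sided slopes in (1) show that $t$ minimizes $F_B$ exactly when $n_>\le\alpha\le n_\ge$. Define

$$x_g=\sum_{i\in g:\,\ell_i<t}[\ell_i-a]_+,\qquad y_g=\sum_{i\in g:\,\ell_i>t}[b-\ell_i]_+.$$

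Expanding the hinges gives

$$\begin{aligned}X_B&:=\alpha\{F_B(a)-F_B(t)\}=(n_\ge-\alpha)(t-a)+x(B),\\Y_B&:=\alpha\{F_B(b)-F_B(t)\}=(\alpha-n_>)(b-t)+y(B).\end{aligned}\tag{3}$$

When $t$ minimizes $F_B$, every term on the right is nonnegative.

**Classes of nearly equal shape.** Let $N=\lceil3/\epsilon\rceil$ and $\rho=1+1/N$, so that $\rho^2\le1+\epsilon$. We round relative to the largest term, as in approximation schemes for knapsack (Ibarra & Kim, 1975).

Choose $x^*$ among the values $x_g$ and $y^*$ among the values $y_g$. Call $g$ excluded if $x_g>x^*$ or $y_g>y^*$. Set $\hat x_g=\lfloor Nkx_g/x^*\rfloor$ if $g$ is not excluded and $x^*>0$, and set $\hat x_g=0$ otherwise. Choose a target $\xi\in\{Nk,\ldots,Nk^2\}$ if $x^*>0$, and take $\xi=0$ otherwise. Define $\hat y_g$ and a target $\zeta$ in the same way.

A *class* is specified by $t,x^*,y^*,\xi,\zeta$ and two counts $n_>\le\alpha\le n_\ge$. It consists of the branches that have these counts, contain no excluded group, and satisfy $\hat x(B)=\xi$ and $\hat y(B)=\zeta$. There are $O(G^3s\,m^2N^2k^4)$ classes. Every branch minimized at $t$ lies in one of them: take $x^*$ and $y^*$ to be the maxima over its groups.

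If $x^*>0$, all members of the class satisfy

$$\frac{x^*}{Nk}\,\xi\le x(B)\le\frac{x^*}{Nk}(\xi+k).$$

The two bounds have ratio at most $\rho$. If $x^*=0$, all members have $x(B)=0$. The same statements hold for $y$. The remaining terms in (3) are nonnegative and constant on the class. Hence any two members satisfy

$$X_B\le\rho X_{B'},\qquad Y_B\le\rho Y_{B'}.\tag{4}$$

**The test.** A class is defined by five equalities with coefficients at most $\max\{s,Nk\}$. Up to constants, $F_B(a)$ and $F_B(b)$ are sums of group weights. For every nonempty class, use Lemma 6 to find a maximizer of each, and collect these branches in a list.

Reject if the list contains a branch whose interval lies in $(a,b+\delta)$ and a branch whose interval lies in $(a-\delta,b)$. The two branches may coincide. Otherwise accept. Each listed branch has a minimizer in $(a,b)$, so each containment is checked by two evaluations. The work is polynomial, and every extendable interval is accepted by definition.

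**Soundness.** Suppose $I_B\subseteq(a,b)$. Then $F_B(a),F_B(b)\ge c$, and $B$ is minimized at a loss $t\in(a,b)$. Take a class containing $B$. Let $A$ and $A'$ be its listed maximizers at $a$ and $b$. Then

$$F_A(a)\ge c,\qquad F_{A'}(b)\ge c,\qquad t\in I_A\cap I_{A'},$$

where the last statement uses descent.

If $Y_A\ge X_A$, then $F_A(b)\ge c$. Thus $I_A\subseteq(a,b)$ and the test rejects. It likewise rejects if $X_{A'}\ge Y_{A'}$. In the remaining case, (4) gives

$$X_A\le\rho X_{A'}<\rho Y_{A'}\le\rho^2Y_A,\qquad Y_{A'}\le\rho Y_A<\rho X_A\le\rho^2X_{A'}.$$

By convexity,

$$\alpha\{F_A(b+\delta)-F_A(t)\}\ge\frac{b+\delta-t}{b-t}\,Y_A\ge(1+\epsilon)Y_A\ge X_A.$$

So $F_A(b+\delta)\ge F_A(a)\ge c$, and $I_A\subseteq(a,b+\delta)$. Symmetrically, $F_{A'}(a-\delta)\ge F_{A'}(b)\ge c$, and $I_{A'}\subseteq(a-\delta,b)$. The test again rejects, which proves Lemma 3. □

### A.3 Proof of the three cover bounds

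If $c>1$, then $\{1\}$ is a minimum cover because $F_B(1)=1$. Assume from now on that $V_{\mathrm D}<c\le1$.

**A grid containing optimal covers.** For $c'\in\{c,c-\epsilon\}$, each endpoint of a nonempty $I_B(c')$ solves

$$(\alpha-j)t=\alpha c'-\sum_{i\in J}\ell_i$$

for a set $J$ of $j\le m$ observations with $j\ne\alpha$. Take a common denominator of the losses, $\epsilon$, $\alpha c$, and $\alpha\epsilon$. Multiply it by the absolute numerators of all nonzero $\alpha-j$, $0\le j\le m$, to obtain $D$. This integer has polynomial bit length. All the endpoints, and $\epsilon$, lie in $D^{-1}\mathbb Z$. In particular, every $I_B$ has length at least $2u$.

At either level, a cover can be moved into $[0,1]\cap u\mathbb Z$ without increasing its size. First clip its points to $[0,1]$, which cannot increase any $F_B$. Then move each point outside $D^{-1}\mathbb Z$ to the midpoint of its cell in that lattice.

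**Validity and progress.** We have $M\ge2$, $F_B(M)=M>c$, and $F_B(-M)\ge M(1-\beta)/\beta>c$. Thus every $I_B$ lies in $(-M,M)$. An interval of length $u$ is extendable because $(1+\epsilon)u<2u$, so each bisection starts from an accepted point.

Let $a_1<\cdots<a_q$ be the output. Put $a_0=-M$ and $a_j=M$ for $j>q$. Every interval $(a_j,a_{j+1})$ with $0\le j\le q$ was accepted and is therefore free. Hence the output is a cover.

If $(a,b)$ is extendable, so is $(a,b')$ for $a<b'\le b$. A bisection stops only immediately before a rejected point. Consequently, for every grid point $b\in(a_j,M]$,

$$(a_j,b)\text{ extendable}\quad\Longrightarrow\quad a_{j+1}\ge b.\tag{5}$$

Let $t_1<\cdots<t_p$ be any cover in $[0,1]\cap u\mathbb Z$. The intervals $(-\infty,t_1)$ and $(t_p,\infty)$ are free. By (5),

$$a_1\ge t_1,\qquad\text{and}\qquad a_j\ge t_p\ \Longrightarrow\ q\le j.\tag{6}$$

In each part below, suppose that $a_j\ge t_i$ with $i<p$.

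**Part 1: two steps pass one threshold.** We show that $a_{j+2}\ge t_{i+1}$. We may assume $a_{j+1}<t_{i+1}$, so that $L=t_{i+1}-a_j\ge2u$. Choose a grid point $b$ with $L/3\le b-a_j\le L/2$.

The right extension of $(a_j,b)$ lies in the free interval $(t_i,t_{i+1})$. Hence $a_{j+1}\ge a_j+L/3$, and

$$a_{j+1}-\epsilon(t_{i+1}-a_{j+1})\ge a_j+\frac L3-\frac12\cdot\frac{2L}3\ge t_i.$$

Thus $(a_{j+1},t_{i+1})$ is extendable on the left, and (5) proves the claim. For a minimum cover, (6) now gives $q\le1+2(P-1)$.

The scan therefore has fewer than $2Gs$ iterations, each using $O(\log(MD))$ tests. This also proves the time bound.

**Part 2: three steps pass two thresholds.** Every slope of $F_B$ is at most one. If $t_B$ is a minimizer, the open interval $I_B$ therefore contains $[t_B,t_B+\mu)$. Its length exceeds $\mu\ge3\epsilon$. Since $2\epsilon(1+\epsilon)\le3\epsilon$, every interval of length at most $2\epsilon$ is extendable. Each step thus advances by at least $2\epsilon$ or reaches $M$.

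If $a_j<t_{i+1}-\epsilon$, then $(a_j,t_{i+1}-\epsilon)$ has length at most one, and its right extension lies in $(t_i,t_{i+1})$. In all cases,

$$a_{j+1}\ge t_{i+1}-\epsilon,\qquad a_{j+2}\ge t_{i+1}+\epsilon.$$

Now let $i+2\le p$. If $a_{j+2}<t_{i+2}$, the left extension of $(a_{j+2},t_{i+2})$ lies in $(t_{i+1},t_{i+2})$. Hence $a_{j+3}\ge t_{i+2}$.

By (6), $q\le1+3(p-1)/2$ for odd $p$, and $q\le1+3(p-2)/2+2$ for even $p$. Both bounds equal $\lfloor3p/2\rfloor$. Take $p=P$.

**Part 3: comparison with a lower level.** There is nothing to prove if $P(c-\epsilon)=\infty$. Otherwise choose $t_1,\ldots,t_p$ to be a minimum cover at level $c-\epsilon$. It is also a cover at level $c$.

Because slopes are at most one, each $I_B(c)$ contains $[t_h,t_h+\epsilon]$ for some $h$. No such closed interval lies in $(t_i,t_{i+1}+\epsilon)$, so that interval is free. If $a_j<t_{i+1}$, it contains the right extension of $(a_j,t_{i+1})$. Thus $a_{j+1}\ge t_{i+1}$, and (6) gives $q\le p$. This completes the proof of Theorem 1. □

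### A.4 One construction for both lower bounds

**The source problem.** Subset Sum asks whether some of the nonnegative integers $e_1,\ldots,e_n$ sum to a positive target $e$. It is NP-complete (Karp, 1972). Add a zero if necessary to make $n\ge2$ even, and then append $n$ further zeros. Put $d_i=ne_i-e$ for $1\le i\le2n$. The answer is yes exactly when some $n$-element set $S$ has $d(S)=0$.

Define

$$\kappa=\frac1{32\sum_i|d_i|},\qquad v_i=\kappa d_i,\qquad\eta=\frac\kappa n.$$

Then $\kappa\le1/32$ and $\eta\le1/64$. Every set $S$ has $|v(S)|\le1/32$, and $|v(S)|\ge\kappa$ unless $v(S)=0$.

Take $\omega=0$ for part 1 of Theorem 2 and $\omega=1/8$ for part 2. For $h=1,\ldots,p$, let

$$Q_h(t)=\tfrac12(p-h)^2-(p-h)(t-h),\qquad z_h=h+(-1)^h\omega,\qquad v_h^*=\max_{|S|=n}(-1)^hv(S).$$

Sorting computes $v_h^*$. Finally, put $\Lambda=np^2+1$ and $Z(t)=\Lambda(2t-p-1)$.

**The groups.** There are $2n$ items, $p$ anchor selectors, and $p-1$ gap selectors, with functions

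$$\begin{aligned}\psi^{\rm item}_i(t)&=(-1)^pv_i+\sum_{j=1}^{p-1}\big[j+\tfrac12+2(-1)^jv_i-t\big]_+-Z(t),\\\psi^{\rm anchor}_h(t)&=-nQ_h(t)+|t-z_h|-\omega-\eta-v_h^*+nZ(t)&&(1\le h\le p),\\\psi^{\rm gap}_h(t)&=-nQ_h(t)-\tfrac n2(t-h)+\tfrac\kappa2+nZ(t)&&(1\le h<p).\end{aligned}$$

These have the form required by Lemma 5, because $n$ is even and $|t-z|=2[z-t]_++t-z$. Realize them on $[0,p+1]$, permit every set of $k=n+1$ groups, and set $c=C/\sigma$. Then

$$\Psi_B=k\sigma(F_B-c),\qquad I_B=\{t:\Psi_B(t)<0\}.$$

Both $\sigma$ and $C$ are bounded by polynomials in $n$ and $p$, so the construction takes polynomial time.

Every item breakpoint lies within $1/16$ of a half-integer. For $|t-h|\le7/16$, only the hinges with $j\ge h$ contribute, and they are all affine there. Using $2\sum_{j=h}^{p-1}(-1)^j=(-1)^h-(-1)^p$, we obtain

$$\psi_i^{\rm item}(t)=Q_h(t)+(-1)^hv_i-Z(t)\qquad(|t-h|\le7/16).\tag{7}$$

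**Branches with no selector or several selectors.** At $t\in\{1,p\}$, each group function without its $Z$ term is at most $np^2$. For items this follows from (7). For selectors, $-nQ_h(t)\le np^2/2$, and the remaining terms total at most $np/2+1\le np^2/2$.

In a branch with $\nu$ selectors, the coefficient of $Z$ is $\nu n-(k-\nu)=k(\nu-1)$. Also $Z(1)\le-\Lambda$ and $Z(p)\ge\Lambda$. Hence

$$\min\{\Psi_B(1),\Psi_B(p)\}\le knp^2-k\Lambda=-k\qquad\text{if }\nu\ne1.\tag{8}$$

Every other branch consists of one selector and a set $S$ of $n$ items. Its $Z$ terms cancel.

**Anchor branches.** With anchor selector $h$, equation (7) gives

$$\Psi_B(t)=(-1)^hv(S)-v_h^*+|t-z_h|-\omega-\eta\qquad(|t-h|\le7/16).$$

Thus $\Psi_B(h)\le-\eta$ and $\Psi_B(z_h)\le-\omega-\eta$. When $S$ attains $v_h^*$, convexity shows that the interval is exactly

$$J_h=(z_h-\omega-\eta,\ z_h+\omega+\eta).$$

It lies within $1/4+\eta<7/16$ of $h$. The intervals $J_1,\ldots,J_p$ are therefore pairwise disjoint.

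**Gap branches.** With gap selector $h$, use (7) and the identity $Q_h(t)+\frac12(t-h)=Q_{h+1}(t)-\frac12(t-h-1)$. They give

$$\Psi_B(t)=\begin{cases}(-1)^hv(S)+\frac\kappa2-\frac n2(t-h),&|t-h|\le7/16,\\[2pt]-(-1)^hv(S)+\frac\kappa2+\frac n2(t-h-1),&|t-h-1|\le7/16.\end{cases}$$

For every $S$,

$$\Psi_B(h+\tfrac14)\le\tfrac1{32}+\tfrac1{64}-\tfrac n8<-\tfrac18.$$

If $v(S)\ne0$, one of $\Psi_B(h)$ and $\Psi_B(h+1)$ is at most $-\kappa/2$. If $v(S)=0$, the interval is exactly

$$K_h=(h+\eta,\ h+1-\eta).$$

We have found a negative value of $\Psi_B$ for every branch, so descent holds whatever the Subset Sum answer.

**The two cover sizes.** If the answer is no, (8) and the two preceding calculations show that $\{1,\ldots,p\}$ is a cover. The disjoint intervals $J_h$ then give $P=p$.

If the answer is yes, every $K_h$ is a branch interval. For $\omega=0$, we have $J_h=(h-\eta,h+\eta)$. All the $J_h$ and $K_h$ are pairwise disjoint, so $P\ge2p-1$. For $\omega=1/8$,

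$$J_h=\begin{cases}(h-\frac14-\eta,\ h+\eta),&h\text{ odd},\\(h-\eta,\ h+\frac14+\eta),&h\text{ even}.\end{cases}$$

The $\lfloor p/2\rfloor$ intervals $K_h$ with odd $h$ are disjoint from each other and from every anchor interval. Hence $P\ge\lfloor3p/2\rfloor$.

**The margin.** Divide the losses and level by $2C$ to place the losses in $[0,1]$. For $\omega=1/8$, every branch has $\min_t\Psi_B(t)\le-1/8$, so the normalized margin is at least $1/(16k\sigma C)$. Replace each observation by $\lceil8C\rceil$ copies. This leaves every $F_B$ unchanged and gives $m=2k\sigma\lceil8C\rceil$. Therefore $\mu\ge1/m$, which completes the proof of Theorem 2. □

### A.5 Recovering the solver from a descent checker

Consider the instance in Lemma 6, with the level chosen so that $F_B<c$ means $\Psi_B<\lambda$, where $\lambda\ge-W$. By (2), each branch violating the equality is below this level at $-E$ or $E$. Each branch satisfying it attains its minimum $w(B)$ at both points.

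Descent therefore holds exactly when no feasible branch has weight at least $\lambda$, and in that case $\{-E,E\}$ is a cover. The instance meets the promise of Proposition 4. The level $\lambda=-W$ tests feasibility.

Before constructing the instance, scale the weights to integers and replace $w_g$ by $2^Gw_g+2^{g-1}$. Any maximizer for the new weights also maximizes the original ones. Bisection on $\lambda$ finds the maximum weight with polynomially many checker calls, and its residue modulo $2^G$ identifies the branch. The checker thus solves the optimization problem of Lemma 6.

Finally, for each loss value $t$ and each pair $n_>\le\alpha\le n_\ge$, maximize $F_B(t)$ over the branches with those two counts. For these branches, $F_B(t)$ is the branch risk. Every branch appears in at least one of these polynomially many problems, so the best returned branch attains $V_{\mathrm D}$. This proves Proposition 4. □
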